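# Spontaneous association between unrelated gene networks in self-consistent field clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-consistent field (SCF) method of Liu and Ng clusters several gene networks jointly and returns a degree of association for each pair. We ask what it returns, when run without its stopping rule, if the networks are unrelated. First, we take graphs of bounded mean degree with independently shuffled gene labels, and let the number $K$ of eigenvectors be proportional to the number $N$ of genes. Under a regularity condition on the limiting spectra, which requires no eigenvalue gap, we find the exact coupling at which zero association loses stability as $N\to\infty$. For two graphs, or graphs with a common limiting spectrum, every nonzero start above this threshold eventually keeps the largest association above a positive constant. The constant tends to 1 as the coupling grows. Second, we compute the reported value for independent random $d$-regular graphs, $d\ge3$, for all but countably many couplings. When $N$, the iteration count and $K$ tend to infinity in this order, the threshold is $(d-2)/(2\sqrt{d-1})$. The association rises from zero continuously for two graphs and jumps for three or more.

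**Keywords** Gene networks · Spectral clustering · Self-consistent field iteration · Null model · Phase transition

## 1 Introduction

Coexpression networks of different diseases are often analyzed together, in the hope that related diseases share functional modules. Liu and Ng (2022) place $M$ networks in one block matrix and couple them with weights $\alpha B_{ij}$. They then recompute $B_{ij}$ from the leading eigenvectors of that matrix and repeat. The final $B_{ij}$ is read as the degree of association between diseases $i$ and $j$. Their experiments give values from 0.52 to 0.76.

Such a number needs a baseline. Coupling two graphs aligns their eigenvector blocks, and the alignment becomes the next coupling, so the method might sustain an association that is absent from the data. The published values give a reason to check: in Table 7 of that paper, the two kidney cohorts receive the smallest of the three associations. We therefore ask: *what degree of association does the method report for unrelated graphs?*

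In this paper, we show that the answer undergoes a phase transition in $\alpha$. Theorem 1 locates the loss of stability for shuffled graphs with regular limiting spectra, in terms of those spectra alone. Theorem 2 gives the limiting value for random regular graphs. For example, at the coupling $\alpha=2$ used by Liu and Ng for four cancers, four independent 18-regular graphs receive the limiting association 0.77.

Section 2 discusses earlier work. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the "Appendix".

## 2 Related work

### 2.1 Convergence of SCF iteration

Following Yang et al. (2009), Liu and Ng analyze a variant of their iteration, with fixed normalizing weights, for $\alpha=O(N^{-4})$. Sharp local theories of SCF were developed by Cancès et al. (2021) and Bai et al. (2022). They work in fixed dimension and assume a gap after the $K$th eigenvalue. When $K$ is proportional to $N$, this gap typically vanishes as $N$ grows. We treat the normalized iteration itself, with no gap, on a neighborhood of zero whose radius does not depend on $N$.

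### 2.2 Dependence between multiple graphs

Gao et al. (2020) use a permutation null to test whether clusterings of two views are independent. Closest to our question, Pantazis et al. (2022) quantify the correlation that an omnibus embedding induces between independent networks. Their weights are prescribed, so there is no feedback. Prescribed couplings also underlie the structural transition of Radicchi and Arenas (2013). We know of no earlier null analysis of the learned association.

### 2.3 Mean-field instabilities and spectral tools

Our threshold is an analogue of the Stoner criterion, which physicists use to predict spontaneous coherence between electron layers (Hanna et al. 2000). A jump for three or more components also occurs in the mean-field theory of Cazalilla et al. (2009).

The projection identity in Lemma 2 comes from Bach et al. (1999) and Frank et al. (2013). The latter also give a gapless second-order expansion for the Laplacian. Theorem 2 uses the strong convergence theorem of Bordenave and Collins (2019). The spectral edge in Lemma 6 is a case of the formula of Lehner (1999); we derive it directly because we also need its gradient.

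## 3 The null model

### 3.1 Degree of association calculation

Let $A_1,\dots,A_M$ be $N$-by-$N$ adjacency matrices, with $M\ge2$, and let $\mathbf A$ be their direct sum. For a symmetric $M$-by-$M$ matrix $T$, put
$$H(T)=\mathbf A+T\otimes I_N .$$
Let $X=[X_1^{\mathrm T},\dots,X_M^{\mathrm T}]^{\mathrm T}$ contain orthonormal eigenvectors for the $K\le N$ largest eigenvalues of $H(T)$, with ties broken arbitrarily. Set $\Gamma_{ij}(T)=\operatorname{Tr}(X_iX_j^{\mathrm T})/N$. Algorithm 1 of Liu and Ng is the iteration $B^{t+1}=F(B^t)$, where $F(B)_{ii}=0$ and
$$F(B)_{ij}=\frac{|\Gamma_{ij}(\alpha B)|}{\sqrt{\Gamma_{ii}(\alpha B)\,\Gamma_{jj}(\alpha B)}}\qquad(i\ne j).\tag{1}$$
We read $0/0$ as 0. Step 1 of the algorithm obtains $B^0$ from the same formula, using the $K$ leading eigenvectors of each $A_i$ separately. More generally, a *start* is any nonnegative symmetric matrix with zero diagonal.

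We disregard the stopping rule throughout. We write $J$ for the all-ones matrix, $\langle T,T'\rangle=\operatorname{Tr}(TT')$ and $|T|^2=\sum_{i<j}T_{ij}^2$.

### 3.2 The threshold for shuffled graphs

For each $N$, take any $M$ graphs and relabel their vertices by independent uniform permutations.

**Assumption 1** The mean degrees are bounded, the empirical eigenvalue distribution of $A_i$ converges weakly to $\mu_i$, and $K/N\to\kappa$. There is a number $E$ such that
$$\mu_i(\{E\})=0,\qquad \kappa_i:=\mu_i((E,\infty))>0,\qquad \sum_i\kappa_i=\kappa,$$
and
$$\iint\frac{d\mu_i(x)\,d\mu_j(y)}{|x-E|+|y-E|}<\infty\qquad(i\ne j).\tag{2}$$

Condition (2) holds, for instance, if the $\mu_i$ have bounded densities near $E$. Define
$$\chi_{ij}=\iint_{(x-E)(y-E)<0}\frac{d\mu_i(x)\,d\mu_j(y)}{|x-y|},\qquad \alpha_{ij}=\frac{\sqrt{\kappa_i\kappa_j}}{\chi_{ij}}.\tag{3}$$
These numbers are positive and finite. Let $\alpha_-$ and $\alpha_+$ be the smallest and largest $\alpha_{ij}$. They coincide if $M=2$ or if all the $\mu_i$ are equal.

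**Theorem 1** *Under Assumption 1, the following hold almost surely, with constants independent of $N$.*

*(i) If $\alpha<\alpha_-$, there are $\delta>0$, $\theta<1$ and $r_N\to0$ such that, for large $N$, every start with $|B^0|\le\delta$ satisfies $|B^t|\le\theta^t|B^0|+r_N$ for all $t$. If the eigenvectors of Step 1 are permuted together with the genes, then $\sup_t|B^t|\to0$ for that start.*

*(ii) If $\alpha>\alpha_-$, there is $\delta>0$ such that, for each fixed $b>0$ and all large $N$, the orbit of $b(J-I)$ contains a point with $|B^t|>\delta$.*

*(iii) If $\alpha>\alpha_+$, there is $c(\alpha)>0$ such that, for all large $N$ and every start $B^0\neq0$,*
$$\liminf_{t\to\infty}\ \max_{i,j}B^t_{ij}\ge c(\alpha).$$
*Moreover, $c(\alpha)\ge1-C/\alpha$ for a constant $C$ independent of $\alpha$.*

In (iii) the start may tend to zero arbitrarily fast with $N$. This matters because Step 1 supplies only a vanishing seed.

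### 3.3 The value for random regular graphs

Now let $d\ge3$ and let $N$ be even. Each $A_i$ is the sum of $d$ uniform perfect matchings, all independent, with multiple edges retained. Put $m=M-1$, and for $0\le q<1$ define
$$u=\sqrt{1+mq},\quad v=\sqrt{1-q},\quad \phi=\frac{u+mv}{M},\quad w=\frac{d-2\phi^2}{\sqrt{d-\phi^2}},\quad g=uv(u+v).$$
As $q$ increases, $\phi$ decreases from 1 and $w$ increases. Hence
$$\omega=\frac wM\Big(\frac1v-\frac1u\Big)=\frac{qw}{g}\tag{4}$$
is an increasing bijection from $[0,1)$ to $[0,\infty)$. Denote its inverse by $q(\omega)$.

**Theorem 2** *Fix $d\ge3$ and $M\ge2$, and put $\alpha_c=(d-2)/(2\sqrt{d-1})$. For every $\alpha>0$ outside a countable set, the following hold for the iteration started by Step 1.*

*(i) For fixed $K>M$ and $t$, we have $B^t\to b_t(J-I)$ in probability as $N\to\infty$. Here $b_0=1/K$, and $b_t$ is the deterministic sequence in Eq. (14). It converges to a limit $b_\infty(K)$.*

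*(ii) If $\alpha<\alpha_c$, then $b_\infty(K)=0$ for all large $K$. If $\alpha>\alpha_c$, then $b_\infty(K)\to q_*(\alpha)$ as $K\to\infty$, where $q_*(\alpha)$ is the unique root in $(0,1)$ of*
$$w(q)=\alpha\,g(q).\tag{5}$$

*As $\alpha\downarrow\alpha_c$, the root $q_*(\alpha)$ tends to 0 if $M=2$ and to a positive number if $M\ge3$.*

## 4 Examples

### 4.1 A bound by the mean degree

Let $d_i$ bound the mean degree of graph $i$, and put $p=\kappa_i(1-\kappa_j)+\kappa_j(1-\kappa_i)$. The measure $\mu_i$ has mean zero and second moment at most $d_i$. Hölder's inequality gives $p\le\chi_{ij}^{2/3}(d_i+d_j)^{1/3}$, so
$$\alpha_{ij}\le p^{-3/2}\sqrt{\kappa_i\kappa_j(d_i+d_j)}.$$
For fixed $\kappa_i$, a coupling of the order of the square root of the mean degree therefore suffices to create association.

### 4.2 Comparison with identical graphs

Lemma 5 shows that, near zero, one step multiplies $B_{ij}$ by approximately $\alpha\chi_{ij}/\sqrt{\kappa_i\kappa_j}$. The lemma also applies to dependent graphs whose overlap measures (6) converge, with the limit replacing $\mu_i\otimes\mu_j$ in (2) and (3).

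Suppose that all eigenvalues lie at distance between $r>0$ and $R$ from $E$. Let $P_i$ project onto the eigenvectors of $A_i$ above $E$, and let $\Delta=\lim\|P_i-P_j\|_F^2/N$. Then
$$\Delta/(2R)\le\chi_{ij}\le\Delta/(2r).$$
In this case the multiplier measures the *disagreement* between the leading eigenspaces.

For example, let each graph consist of $N/n$ disjoint cliques of size $n\ge M$, and take $K=MN/n$. If the cliques agree across graphs, the multiplier is zero. If they are shuffled independently, it exceeds 1 as soon as $\alpha>n^2/(2(n-1))$.

### 4.3 Four independent graphs

Take $M=4$ and $\alpha=2$. For $d\ge18$ this coupling is not exceptional in Theorem 2, since the number $\omega_*$ in its proof exceeds 2. The limiting association is 0 for $d\ge19$. For $d=18$, solving Eq. (5) numerically gives 0.77, which is larger than every entry in Table 1 of Liu and Ng.

For large $d$, the jump at $\alpha_c$ approaches the positive root of $g(q)=2$. This is about 0.59 for $M=3$ and 0.77 for $M=4$.

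## 5 Concluding remarks

The SCF feedback can create a large degree of association from unrelated graphs. This does not show that the cancers studied by Liu and Ng are unrelated, and we have not rerun their data. It shows that a reported value should be compared with the values obtained after shuffling genes at the same $\alpha$ and $K$.

Some cases remain open. Theorem 1 excludes an atom at $E$, and part (iii) controls only the largest entry when $M\ge3$. When $\alpha_-<\alpha<\alpha_+$, we prove instability but do not determine the fate of the start given by Step 1.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $(\lambda^i_k,y^i_k)$ be orthonormal eigenpairs of $A_i$. Define the overlap measures
$$\nu^N_{ij}=\frac1N\sum_{k,l}\langle y_k^i,y_l^j\rangle^2\,\delta_{(\lambda_k^i,\lambda_l^j)}.\tag{6}$$

**Lemma 1** *Almost surely, $\nu_{ij}^N\to\mu_i\otimes\mu_j$ weakly for $i\ne j$. If the eigenvectors of Step 1 are permuted with the genes, then $B^0\to0$ almost surely.*

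*Proof* We use the inequality of Maurey (1979). If a function of a uniform permutation changes by at most $L$ under a transposition, it deviates from its mean by more than $\varepsilon N$ with probability at most $2\exp(-c\varepsilon^2N/L^2)$, for an absolute constant $c>0$.

For bounded continuous $f_1,f_2$, we have $N\int f_1\otimes f_2\,d\nu_{ij}^N=\operatorname{Tr}(U_1SU_2S^{\mathrm T})$. Here $S$ is a uniform permutation matrix, and $U_1,U_2$ are $f_1,f_2$ applied to the unshuffled matrices. The mean of $SU_2S^{\mathrm T}$ is a combination of $I$ and $J$, so the mean of the trace is $\operatorname{Tr}U_1\operatorname{Tr}U_2/N+O(1)$. A transposition changes $SU_2S^{\mathrm T}$ by a matrix of rank at most 2 and bounded norm. The first claim follows from the Borel–Cantelli lemma, applied to a countable family of test functions.

Likewise, $KB^0_{ij}=|\operatorname{Tr}(\tilde X_i^{\mathrm T}S\tilde X_j)|$, where the $\tilde X_i$ are the unshuffled eigenvector matrices. This trace has mean in $[-1,1]$ and changes by at most 2 under a transposition. □

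The rest of the argument is deterministic. Write $\nu_{ij}$ for the limit of $\nu^N_{ij}$. Shift all spectra by $-E$, so that the cut-off is 0, and let $H_0=\mathbf A-EI$ have eigenvalues $h_a$. Matrix entries indexed by $a,b$ refer to the eigenbasis formed by the $y^i_k$.

Below, $T$ has zero diagonal and $V=T\otimes I_N$. Put
$$P=\mathbf 1(H_0>0),\qquad P_T=XX^{\mathrm T},\qquad Q=P_T-P,\qquad \chi[T]=\sum_{i<j}\chi_{ij}T_{ij}^2 .$$
Let $Ns(T)$ be the sum of the $K$ largest eigenvalues of $H_0+V$. By Ky Fan's principle, $s$ is convex and $\Gamma(T)$ is a subgradient at $T$. Also $s(T)\ge s(0)$, because there is a block diagonal maximizer at $T=0$. All estimates are uniform in $T$ and in the choice of eigenvectors.

**Lemma 2** *Put $\mathcal E=\operatorname{Tr}(|H_0|Q^2)=\frac12\sum_{a,b}(|h_a|+|h_b|)Q_{ab}^2$. Then*
$$N(s(T)-s(0))=\operatorname{Tr}(VQ)-\mathcal E+o(N),\tag{7}$$
$$\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{|T|\le\delta}\|Q\|_F^2/N=0.\tag{8}$$
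*In particular, $\Gamma_{ii}(T)$ is arbitrarily close to $\kappa_i$ for small $T$ and large $N$.*

*Proof* Since $P$ and $P_T$ are projections,
$$PQP+(I-P)Q(I-P)=(I-2P)Q^2.\tag{9}$$
Hence $\operatorname{Tr}(H_0Q)=-\mathcal E$. The rank of $P$ is $K+o(N)$, and the $K$th eigenvalue of $H_0$ is bounded by tightness. Thus $\operatorname{Tr}(H_0P)=Ns(0)+o(N)$. Together with $\operatorname{Tr}(VP)=0$, this gives (7).

Since $s(T)\ge s(0)$, it follows that $\mathcal E\le N\|T\|+o(N)$. For every $\eta>0$,
$$\|Q\|_F^2\le\#\{a:|h_a|\le\eta\}+\mathcal E/\eta .$$
The limiting spectra have no atom at the cut-off, so (8) follows. Finally, $|\Gamma_{ii}-\kappa_i|\le\|Q\|_F/\sqrt N+o(1)$. □

The next bounds have no additive error. This is what allows arbitrarily small starts.

**Lemma 3** *For each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$ and $|T|\le\delta$,*
$$s(T)-s(0)\ge\chi[T]-\varepsilon|T|^2,\qquad \langle\Gamma(T),T\rangle\ge2\chi[T]-2\varepsilon|T|^2 .$$

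*Proof* Fix $\hat T$ with $|\hat T|=1$, and put $W=\hat T\otimes I_N$ and $\psi(t)=s(t\hat T)$. For $\eta>0$, let $\Pi_+=\mathbf 1(H_0>\eta)$ and $\Pi_-=\mathbf 1(H_0<-\eta)$. Define
$$Y=\int_0^\infty e^{zH_0}\Pi_-W\Pi_+e^{-zH_0}\,dz,\qquad \Omega=Y-Y^{\mathrm T},\qquad W_\eta=\Pi_-W\Pi_++\Pi_+W\Pi_- .$$
Then $\|\Omega\|\le\|W\|/(2\eta)$, $[H_0,\Omega]=-W_\eta$ and $[\Omega,P]=Y+Y^{\mathrm T}$.

Use $e^{\pm\tau\Omega}P_{t\hat T}e^{\mp\tau\Omega}$ as trial projections at $t\pm\tau$. Expanding in $\tau$ at fixed $N$ gives
$$\liminf_{\tau\to0}\frac{\psi(t+\tau)+\psi(t-\tau)-2\psi(t)}{\tau^2}\ge\frac1N\operatorname{Tr}(Z_tP_{t\hat T}),\tag{10}$$
where $Z_t=[2W-W_\eta,\Omega]+t[[W,\Omega],\Omega]$. Both commutator terms have norm bounded in terms of $\eta$ alone. By (8), for small $t$ and large $N$, the right side of (10) is arbitrarily close to
$$\frac1N\operatorname{Tr}(Z_0P)=\frac2N\sum_{h_a>\eta,\ h_b<-\eta}\frac{W_{ab}^2}{h_a-h_b}
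=2\sum_{i<j}\hat T_{ij}^2\int_{xy<0,\ |x|,|y|>\eta}\frac{d\nu^N_{ij}}{|x-y|}.$$
The integration region is open. By the portmanteau theorem, if $\eta$ is chosen small first, this exceeds $2\chi[\hat T]-\varepsilon$ for large $N$.

Thus $\psi(t)-(\chi[\hat T]-\varepsilon)t^2$ has positive lower symmetric second derivative on an interval around 0 that is independent of $N$ and $\hat T$. It is continuous, so it is convex there. Its right derivative at 0 is nonnegative because $\psi\ge\psi(0)$. It is therefore nondecreasing for small $t\ge0$. Both claims follow, since $\langle\Gamma(t\hat T),\hat T\rangle$ is a subgradient of $\psi$ at $t$. □

**Lemma 4** *For each $\varepsilon>0$ there are $\delta>0$ and $r_N\to0$ such that $s(T)-s(0)\le\chi[T]+\varepsilon|T|^2+r_N$ for $|T|\le\delta$.*

*Proof* Fix $\theta\in(0,1)$ and $\eta,\zeta>0$, and let $\Pi=\mathbf 1(|H_0|\le\eta)$. We split $\operatorname{Tr}(VQ)=\sum_{a,b}V_{ab}Q_{ab}$ into two parts.

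The first part contains the pairs for which exactly one of $h_a,h_b$ is positive, or both lie in $[-\eta,\eta]$. For these, use
$$V_{ab}Q_{ab}\le\frac{(1-\theta)(|h_a|+|h_b|+\zeta)}2Q_{ab}^2+\frac{V_{ab}^2}{2(1-\theta)(|h_a|+|h_b|+\zeta)} .$$

By (9), the second part equals $\operatorname{Tr}((V-\Pi V\Pi)(I-2P)Q^2)$. Write $V-\Pi V\Pi=(I-\Pi)V+\Pi V(I-\Pi)$, and note that $\|(I-\Pi)Q\|_F^2\le\mathcal E/\eta$. The second part is then at most
$$2\|V\|\,\|Q\|_F\sqrt{\mathcal E/\eta}\le\theta\mathcal E+\frac{\|V\|^2\|Q\|_F^2}{\theta\eta}.$$

Insert both bounds in (7). With $O_\eta=\{xy\le0\}\cup[-\eta,\eta]^2$, we obtain
$$s(T)-s(0)\le\sum_{i<j}\frac{T_{ij}^2}{1-\theta}\int_{O_\eta}\frac{d\nu_{ij}^N}{|x|+|y|+\zeta}+\frac{2|T|^2\|Q\|_F^2}{\theta\eta N}+\frac{\zeta M}2+o(1).$$
The set $O_\eta$ is closed, so the upper limit of each integral is at most $\int_{O_\eta}d\nu_{ij}/(|x|+|y|)$. By (2), this tends to $\chi_{ij}$ as $\eta\to0$. Choose $\theta$ and $\eta$ small, and then choose $\delta$ by (8). These choices do not depend on $\zeta$, which is arbitrary. □

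**Lemma 5** *Let $\rho_{ij}=\alpha\chi_{ij}/\sqrt{\kappa_i\kappa_j}$, and let $\circ$ denote the entrywise product. For each $\alpha,\varepsilon>0$ there are $\delta>0$ and $r_N\to0$ such that, for large $N$ and every start $B$ with $|B|\le\delta$,*
$$|F(B)-\rho\circ B|\le\varepsilon|B|+r_N .$$

*Proof* We may assume $\varepsilon\le1$. Lemmas 3 and 4 give
$$|s(T)-s(0)-\chi[T]|\le\varepsilon^2|T|^2+r_N$$
on a fixed ball, with $r_N>0$. Put $\tau=\varepsilon|T|+\sqrt{r_N}$. Apply the subgradient inequality between $T$ and $T\pm\tau(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})$. On a smaller fixed ball it gives
$$\pm2\tau\Gamma_{ij}(T)\le\pm2\tau\chi_{ij}T_{ij}+(\chi_{ij}+7)\tau^2 .$$
So $|\Gamma_{ij}(T)-\chi_{ij}T_{ij}|\le(\chi_{ij}+7)\tau/2$. Substitute this and Lemma 2 into (1), and rename the constants. □

*Proof of Theorem 1* (i) All $\rho_{ij}$ are less than 1. Lemma 5 gives $|F(B)|\le\theta|B|+r_N$ with $\theta<1$ on a fixed ball, and this ball is invariant for large $N$. Iterate the inequality and use Lemma 1.

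(ii) Let $|B|_+$ be the Euclidean norm of the entries $i<j$ with $\rho_{ij}>1$, and let $|B|_-$ be that of the others. Let $\rho_0$ be the least multiplier exceeding 1. The start satisfies
$$|B|_+\ge b,\qquad |B|_-\le M|B|_+.\tag{11}$$
Choose $\varepsilon$ so that $\varepsilon'=(M+2)\varepsilon$ satisfies $\rho_0-\varepsilon'\ge1+\varepsilon'$, and take $\delta$ from Lemma 5. For large $N$ we have $r_N\le\varepsilon b$. If (11) holds and $|B|\le\delta$, the error in Lemma 5 is at most $\varepsilon'|B|_+$. Hence
$$|F(B)|_+\ge(1+\varepsilon')|B|_+,\qquad |F(B)|_-\le(M+\varepsilon')|B|_+ .$$
Thus (11) persists, and $|B^t|_+$ grows geometrically until the orbit leaves the ball.

(iii) Let $\chi_0=\min\chi_{ij}$, and take $\delta_0$ from Lemma 3 with $\varepsilon=\chi_0/2$. Subgradients are monotone along rays, so $\langle\Gamma(T),T\rangle\ge\chi_0|T|\min(|T|,\delta_0)$ for all $T$. Since $2\sqrt{\Gamma_{ii}\Gamma_{jj}}\le\operatorname{Tr}\Gamma\le1$, the Cauchy–Schwarz inequality gives
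$$|F(B)|\ge\chi_0\min(\alpha|B|,\delta_0).\tag{12}$$

Define $|B|_*^2=\sum_{i<j}\sqrt{\kappa_i\kappa_j}\,B_{ij}^2$. For any $\varepsilon>0$, Lemmas 2 and 3 give, on a fixed ball,
$$(1+\varepsilon)|F(B)|_*|B|_*\ge\sum_{i<j}\Gamma_{ij}(\alpha B)B_{ij}\ge\frac{\alpha}{\alpha_+}|B|_*^2-\alpha\varepsilon|B|^2 .$$
As $\alpha>\alpha_+$, a small $\varepsilon$ yields $|F(B)|_*\ge\sigma|B|_*$ on this ball, with $\sigma>1$. Outside the ball, (12) bounds $|F(B)|_*$ below by a constant $c'>0$. Therefore $|B^t|_*\ge\min(\sigma^t|B^0|_*,c')$, which gives $c(\alpha)>0$.

For the last claim, take a rank $K$ trial projection in the top eigenspace of $T\otimes I_N$, with $T=\alpha B$. Every rank $K$ projection $P'$ satisfies $|\operatorname{Tr}(\mathbf AP')|\le\sqrt K\|\mathbf A\|_F$. Hence
$$K\lambda_{\max}(T)-2\sqrt K\|\mathbf A\|_F\le N\langle T,\Gamma(T)\rangle\le K\lambda_{\max}(T)\max_{i,j}F(B)_{ij}.$$
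The second inequality follows by testing $T$ on the vector $(\sqrt{\Gamma_{ii}})_i$. If $\alpha>1/\chi_0$, then (12) shows that eventually $\lambda_{\max}(B^t)\ge|B^t|/M\ge\chi_0\delta_0/M$. Since $\|\mathbf A\|_F/\sqrt K$ is bounded, eventually $\max B_{ij}^t\ge1-C/\alpha$. Taking $C\ge1/\chi_0$ covers smaller $\alpha$ as well. □

### A.2 Proof of Theorem 2

Consider the rooted tree in which each vertex meets $d$ edges of each of $M$ colors. On square-summable functions $\xi$ from its vertices to $\mathbb R^M$, define
$$(H_\star(T)\xi)_i(x)=(T\xi(x))_i+\sum_{y:\ xy\text{ has color }i}\xi_i(y).$$
Here $T$ is any symmetric matrix. Let $\Lambda(T)$ be the top of the spectrum, a convex function of $T$.

We use Theorem 2 of Bordenave and Collins (2019), applied to our matchings. For fixed $T$, it states that the spectrum of $H(T)$ on $\mathbb R^M\otimes\mathbf 1^\perp$ converges in probability, in Hausdorff distance, to that of $H_\star(T)$. The colored graph has few short cycles, so the empirical eigenvalue distribution also converges, to a measure supported on the whole limiting spectrum. Consequently, the $K$ largest eigenvalues on this subspace all tend to $\Lambda(T)$. They are Lipschitz in $T$, so the convergence is locally uniform.

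**Lemma 6** *Let $T=\omega(J-I)$ with $\omega\ge0$, and let $q=q(\omega)$. Then*
$$\Lambda(T)=m\omega q+2\phi\sqrt{d-\phi^2}.$$
*If $\omega>0$, the only subgradient of $\Lambda$ at $T$ is $R_q=((1-q)I+qJ)/M$.*

*Proof* For a general $T$, choose $\gamma_1,\dots,\gamma_M\in(0,1)$. On an edge of color $i$ from a parent $x$ to a child $y$, use
$$2\xi_i(x)\xi_i(y)\le\gamma_i\xi_i(x)^2+\gamma_i^{-1}\xi_i(y)^2.$$
After summing, the quadratic form at $y$ has matrix $T+d\operatorname{diag}(\gamma)+(\gamma_i^{-1}-\gamma_i)e_ie_i^{\mathrm T}$. At the root the last term is absent. Thus $\Lambda(T)\le\lambda$ whenever
$$G:=(\lambda I-T-d\operatorname{diag}(\gamma))^{-1}\succ0,\qquad G_{ii}\le\frac{\gamma_i}{1-\gamma_i^2}\quad\text{for all }i.\tag{13}$$

For $T=\omega(J-I)$, take every $\gamma_i$ equal to $\gamma=\phi/\sqrt{d-\phi^2}<1$, and take $\lambda=d\gamma+w/v-\omega$. By (4), $G$ has eigenvalue $u/w$ on $\mathbf 1$ and $v/w$ on $\mathbf 1^\perp$. Therefore
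$$G_{ii}=\frac\phi w=\frac\gamma{1-\gamma^2},\qquad G^2=\frac M{w^2}R_q,\qquad \frac d{w^2}=\frac{1+\gamma^2}{(1-\gamma^2)^2}.$$
So (13) holds with equality. Pairing $\lambda I=G^{-1}+T+d\gamma I$ with $R_q$ gives $\lambda=\phi w+m\omega q+d\gamma$, which is the stated value.

For the reverse inequality, put $\xi=Ge_1$ at the root. For a child $y$ of $x$ through color $i$, put $\xi(y)=\gamma\xi_i(x)Ge_i/G_{ii}$. The identity $1/G_{ii}=\gamma^{-1}-\gamma$ shows that $H_\star\xi=\lambda\xi$ away from the root. Also $\|\xi(y)\|^2=\xi_i(y)^2/\phi^2$, and the children of $y$ have total squared norm
$$\gamma^2(d-\phi^2)\phi^{-2}\|\xi(y)\|^2=\|\xi(y)\|^2 .$$
All spheres of positive radius therefore carry the same positive mass. Truncating $\xi$ to large balls gives approximate eigenvectors, so $\Lambda(T)=\lambda$.

Finally, let $\omega>0$ and fix a symmetric $D$. Perturb the parameters to $T+tD$, $\lambda+t\ell$ and $\gamma_i+tz_i$. At $t=0$, the derivative of $\gamma_i/(1-\gamma_i^2)-G_{ii}$ is
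$$(Lz)_i+\ell(G^2)_{ii}-(GDG)_{ii},\qquad L=(d/w^2)I-d\,G\circ G .$$
The matrix $L$ is the Laplacian of a complete graph with positive weights, so its range is $\mathbf 1^\perp$. If $\ell>\operatorname{Tr}(G^2D)/\operatorname{Tr}G^2=\langle R_q,D\rangle$, we can choose $z$ to make all $M$ derivatives positive. Then (13) holds for small $t>0$. The directional derivative of $\Lambda$ along every $D$ is thus at most $\langle R_q,D\rangle$, which forces every subgradient to equal $R_q$. □

**Lemma 7** *For $\alpha\ge\alpha_c$, the function $\alpha g-w$ is strictly concave on $[0,1)$.*

*Proof* Put $y=\phi^2=(u^2+2muv+m^2v^2)/M^2$. It is concave in $q$, because $u^2$ and $v^2$ are affine. We have $w=\mathcal W(y)$, where $\mathcal W(y)=(d-2y)/\sqrt{d-y}$. For $y\le1$ and $d\ge3$, $\mathcal W'<0$ and
$$-\mathcal W''=\tfrac12(d-y)^{-3/2}+\tfrac{3d}4(d-y)^{-5/2}<0.6 .$$
The identity $1-\phi^2=m(u-v)^2/M^2$ gives $(y')^2=my(1-y)/(uv)^2$. Hence $-w''\le0.15\,m/(uv)^2$.

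On the other hand, $uv^2$ is concave, so
$$-g''\ge-(u^2v)''=\frac mv+\frac{u^2}{4v^3}.$$
Since $\alpha_c>0.35$, it suffices to show that $u^2v+u^4/(4mv)>3/7$. If $q\le1/2$, the first term is at least $1/\sqrt2$. If $q\ge1/2$, the arithmetic–geometric mean inequality bounds the sum below by $u^3/\sqrt m\ge\sqrt q\ge1/\sqrt2$. □

*Proof of Theorem 2* (i) We first compute the start. With probability tending to 1, the leading eigenvector of each $A_i$ is $\pm\mathbf 1/\sqrt N$. For $2\le k\le K$, the eigenvalue of $y_k^i$ tends to $2\sqrt{d-1}$. Test the two-graph matrix on $(y_k^i,\pm y_k^j)/\sqrt2$. Lemma 6 with $M=2$ gives
$$2\sqrt{d-1}+\omega|\langle y_k^i,y_k^j\rangle|\le2\sqrt{d-1}+\omega q(\omega)+o(1)$$
in probability, for each $\omega>0$. Letting $\omega\to0$ shows that these overlaps vanish. Hence $B^0\to(J-I)/K$.

Next suppose that $T_N\to T=\omega(J-I)$ in probability, with $\omega>0$. The matrices $T_N$ may depend on the graphs. Let $x\in\mathbb R^M\otimes\mathbf 1^\perp$ be a unit eigenvector of $H(T_N)$ whose eigenvalue tends to $\Lambda(T)$. Let $R(x)=(\langle x_i,x_j\rangle)_{ij}$. Testing $H(T+D)$ on $x$ gives
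$$\Lambda(T)+\langle R(x),D\rangle\le\Lambda(T+D)+o(1),$$
locally uniformly in $D$. Every limit point of $R(x)$ is therefore a subgradient, and Lemma 6 gives $R(x)\to R_q$.

On the complementary invariant subspace $\mathbb R^M\otimes\mathbf 1$, the matrix acts as $dI+T_N$. Its limiting eigenvalues are $d+m\omega$, which exceeds $\Lambda(T)$, and $d-\omega$, with multiplicity $m$. Let $\omega_*>0$ be the unique solution of $d-\omega=\Lambda(\omega(J-I))$. Counting which eigenvectors are among the leading $K$ gives
$$N\Gamma(T_N)\to\begin{cases}I+(K-M)R_q,&\omega<\omega_*,\\ J/M+(K-1)R_q,&\omega>\omega_*.\end{cases}$$
By (1) and induction, $B^t\to b_t(J-I)$, where
$$b_{t+1}=f_K(\alpha b_t),\qquad f_K(\omega)=\begin{cases}(1-M/K)\,q(\omega),&\omega\le\omega_*,\\ q(\omega)+(1-q(\omega))/K,&\omega>\omega_*,\end{cases}\tag{14}$$
provided that no $\alpha b_t$ equals $\omega_*$.

The function $f_K$ is strictly increasing. Hence $\alpha b_t$ is strictly increasing in $\alpha$, and each pair $(t,K)$ excludes at most one $\alpha$. Monotonicity of $f_K$ also makes $b_t$ a monotone sequence in $(0,1)$, so it converges.

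(ii) By (4), $q'(0)=g(0)/w(0)=1/\alpha_c$. If $\alpha<\alpha_c$, then $f_K(\alpha b)\le\theta b$ for all small $b$, with $\theta<1$ and the range of $b$ independent of $K$. Since $b_0=1/K$, we get $b_t\to0$ for large $K$.

If $\alpha>\alpha_c$, the function $\alpha g-w$ is positive at 0 and negative near 1. By Lemma 7 it has a unique zero $q_*$. By (4), $q(\alpha b)>b$ for $0<b<q_*$, and $q(\alpha b)<b$ for $q_*<b<1$.

Fix a small $\varepsilon>0$. The ratio $q(\alpha b)/b$ extends continuously to $[0,q_*-\varepsilon]$ and exceeds 1 there. For large $K$, the ratio $f_K(\alpha b)/b$ is therefore bounded below on $(0,q_*-\varepsilon]$ by a constant greater than 1. Also $f_K(\alpha(q_*+\varepsilon))<q_*+\varepsilon$ for large $K$. These two facts and monotonicity give $|b_\infty(K)-q_*|\le\varepsilon$.

Finally, $\alpha_cg-w$ vanishes at 0, and its derivative there is $\frac32\alpha_c(M-2)$. If $M=2$, Lemma 7 makes it negative on $(0,1)$, so $q_*\to0$ as $\alpha\downarrow\alpha_c$. If $M\ge3$, it is positive on some interval $(0,q_0)$, so $q_*\ge q_0$ for every $\alpha>\alpha_c$. Since $q_*$ increases with $\alpha$, its limit at $\alpha_c$ exists and is positive. □
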